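\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,parskip,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\ADL}{\mathrm{ADL}}
\newcommand{\DRW}{\mathrm{DRW}}
\newcommand{\HS}{\mathrm{HS}}
\DeclareMathOperator{\gap}{gap}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}

\title{Instance-wise lower bounds for the Metropolis-adjusted\\ Dikin--Langevin sampler on polyhedra}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Chok and Petzinna asked how much their Metropolis-adjusted Dikin--Langevin sampler owes to its drift, and how much to the barrier geometry that it shares with the Dikin random walk. We compare the two chains on each polytope separately, with constants independent of the dimension $d$, the number of constraints and the temperature. For concave objectives and steps $h\le1$, the stationary acceptance rate of the sampler is at most eight times that of the walk with step $ch$. For linear objectives, including uniform sampling, its Dirichlet form is at most a constant times that of this walk, up to an error $O(\exp(-ch^{-1/5}))$ on functions bounded by one. For small steps, this bounds the warm-start mixing time of the sampler from below in terms of that of the walk. For uniform sampling from a polytope with a simple vertex, no step size improves the spectral gap of the walk by more than a logarithmic factor and an additive $O(\exp(-cd^{1/6}))$. On high powers of a fixed polytope with a linear objective, the limiting gain in step size at equal acceptance rate lies between $4/3$ and $7/3$. It equals $5/3$ for the uniform distribution on the cube.
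\end{abstract}

\section{Introduction}
Sampling from a polyhedron is a basic step in volume computation, constrained inference and randomized optimization. Let
\[
U=\{x\in\R^d:\ s_i(x):=b_i-a_i\cdot x\ge0,\ i=1,\dots,K\},\qquad a_i\ne0,
\]
be compact with nonempty interior $U^\circ$. Redundant and repeated inequalities are allowed. The target is the probability density $\rho\propto e^{-f}$ on $U$, where $f$ is $C^2$ near $U$ and includes the inverse temperature. The choice $f=0$ gives uniform sampling, and a linear $f$ gives the Boltzmann distribution of a linear program.

The Dikin random walk (DRW) \cite{KN} proposes centered steps whose covariance is proportional to the inverse Hessian of the logarithmic barrier. Chok and Petzinna \cite{CP} add the drift of the corresponding Langevin diffusion. Their adjusted Dikin--Langevin sampler (ADL) mixes better than DRW on a truncated Gaussian. The drift does not vanish even when $f=0$, and they single out this case when asking how much of the performance comes from the geometry alone.

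Worst-case bounds cannot answer this question. Two chains can be equally slow on one polytope and differ by a power of $d$ on another. Moreover, the usable step size depends on the polytope: repeating every inequality $k$ times multiplies it by $k$. A comparison therefore has to hold on each instance, at the step size which that instance allows.

This paper first shows that, for concave $f$ and steps at most one, the sum of squared leverage scores limits the step size of ADL, and that DRW already attains this limit (Theorem~\ref{t:acc}). We next prove the main result. For linear $f$ and small steps, the Dirichlet form of ADL is bounded by a universal multiple of that of DRW, up to a stretched-exponential error (Theorem~\ref{t:form}). We then treat arbitrary step sizes for the spectral gap, when $f=0$ and $U$ has a simple vertex (Theorem~\ref{t:gap}). Finally, we compute the exact gain for linear objectives on product polyhedra (Theorem~\ref{t:prod}), and show by example that Theorem~\ref{t:acc} fails for convex $f$.

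\section{Background}
Throughout, $c,c_1,c_2,\dots$ are positive universal constants, and an unnumbered $c$ may change between statements. The symbols $\lesssim$ and $O(\cdot)$ hide universal constants unless stated otherwise.

\subsection{Metropolis--Hastings in Dikin Geometry}
Fix a regularization parameter $\varepsilon\ge0$, and put
\[
H(x)=\sum_{i=1}^K\frac{a_ia_i^\top}{s_i(x)^2}+\varepsilon I,\qquad C=H^{-1},\qquad m=-C\nabla f+\nabla\!\cdot C .
\]
The proposal densities $q(x,\cdot)$ with step size $h$ are those of
\[
\mathcal N\big(x,\,2hC(x)\big)\quad\text{for DRW},\qquad \mathcal N\big(x+hm(x),\,2hC(x)\big)\quad\text{for ADL}.
\]
Proposals outside $U^\circ$ are rejected, and the others pass through the Metropolis--Hastings filter. We call the resulting kernels $P_h^\DRW$ and $P_h^\ADL$. In stationarity, the accepted moves of either chain have the symmetric density
\[
\nu(x,y)=\min\{\rho(x)q(x,y),\ \rho(y)q(y,x)\},\qquad x,y\in U^\circ .
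\]
The acceptance rate, Dirichlet form and spectral gap are
\[
A(h)=\iint\nu,\qquad \cE_h(\varphi)=\frac12\iint(\varphi(x)-\varphi(y))^2\,\nu,\qquad \gap(P_h)=\inf_\varphi\frac{\cE_h(\varphi)}{\Var_\rho\varphi}.
\]
The warm-start mixing time $t(P;M,\delta)$ is the least $n$ such that $\chi^2(\pi P^n\,\|\,\rho)\le\delta$ for every initial law $\pi\le M\rho$. We write $\bar P=(I+P)/2$ for the lazy version of $P$.

\subsection{Related Samplers}
\textit{Dikin walks} with the logarithmic barrier and $h\asymp1/d$ mix in $\widetilde O(Kd)$ steps from a warm start \cite{KN,SV,KV}. Weighted metrics give $\widetilde O(d^2)$ \cite{CK}. Other uses of the logarithmic barrier need $\widetilde O(Kd^{3/4})$ \cite{LV} and, most recently, $\widetilde O(K)$ iterations \cite{GSTY}. These are worst-case upper bounds.

\textit{Position-dependent MALA} \cite{Xifara} is the general scheme of which ADL is an instance. Srinivasan, Wibisono and Wilson \cite{SWW} prove mixing upper bounds for a variant that omits $\nabla\!\cdot C$. For $f=0$ their chain is DRW.

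\textit{Small-step analyses} are the closest precedents for our results. In a fixed dimension, the Metropolis filter can reproduce the divergence term without computing it \cite{BDV}, and multiplicative noise degrades the accuracy of the Metropolized Euler scheme \cite{FS}. These results concern $h\to0$ for a fixed target.

\textit{Optimal scaling} for constant covariance and smooth product targets gives $h\asymp d^{-1}$ for the random walk and $h\asymp d^{-1/3}$ for MALA \cite{RGG,RR}; see \cite{DSZ} for a recent general treatment. One might therefore expect the drift to gain a power of $d$. We know of no earlier comparison of ADL with DRW that holds on each polytope with universal constants.

\section{Main Results}
\subsection{Acceptance Rate}
Define
\[
G_{ij}(x)=\frac{a_i^\top C(x)a_j}{s_i(x)s_j(x)},\qquad \sigma_i=G_{ii},\qquad S=\sum_i\sigma_i^2,\qquad F=\sum_{i,j}G_{ij}^3,\qquad \Lambda=S+\nabla f^\top C\nabla f .
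\]
The $\sigma_i\in(0,1]$ are the leverage scores of the constraints. Their sum is at most $d$, with equality if $\varepsilon=0$. Thus $S\le d$ always, and $S\ge d^2/K$ if $\varepsilon=0$.

\begin{theorem}\label{t:acc}
Let $f$ be concave and $0<h\le1$. Then
\[
A^\ADL(h)\le4\,\E_\rho\, e^{-c_1h\Lambda},
\]
while DRW accepts a proposal from any $x\in U^\circ$ with probability at least $\frac12e^{-c_2hS(x)}$. In particular, $A^\ADL(h)\le8A^\DRW(ch)$.
\end{theorem}

Appendix~\ref{a:acc} contains the proof. The idea is that reversibility makes the skewness $\sum_i\log^3(s_i(x)/s_i(y))$ of an accepted move as likely to be negative as positive. For $f=0$, its mean under the ADL proposal is, to leading order,
\[
18h^2S-12h^2\sigma^\top G\sigma\ \ge\ 6h^2S .
\]
The first term comes from the Gaussian noise and the second from the drift. Since $G\preceq I$, the drift removes at most two thirds of the skewness, whatever the polytope. Once $hS$ is large the remainder exceeds the fluctuations, and almost all proposals must be rejected.

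\subsection{Dirichlet Forms and Mixing Times}
An acceptance rate does not measure the progress made by accepted moves. The next theorem compares that progress for all bounded observables. Set
\[
\lambda(h)=h^{-1/5}\quad\text{if }\varepsilon>0,\qquad \lambda(h)=\max\{h^{-1/5},\,(d^2/K)^{1/6}\}\quad\text{if }\varepsilon=0 .
\]

\begin{theorem}\label{t:form}
Let $f$ be linear and $0<h\le1$. For every bounded measurable $\varphi$,
\begin{equation}\label{e:main}
\cE_h^\ADL(\varphi)\ \lesssim\ \cE_{ch}^\DRW(\varphi)+e^{-c\lambda(h)}\|\varphi\|_\infty^2 .
\end{equation}
\end{theorem}

\begin{corollary}\label{c:mix}
Let $f$ be linear, $0<h\le1$, $M\ge2$ and $0<\delta<1$. Then
\[
t(P_h^\ADL;M,\delta)\ \gtrsim\ \min\left\{\frac{t(\bar P_{ch}^\DRW;M,2\delta)}{\log(M/\delta)},\ \frac{\delta}{M^2}\,e^{c\lambda(h)}\right\}.
\]
\end{corollary}

Fix $M$, $\delta$ and any $a>0$. The second term in the minimum is superpolynomial in $d$ when $h\le d^{-a}$, for any number of constraints. It is also superpolynomial for all $h\le1$ when $\varepsilon=0$ and $K\le d^{2-a}$. In both regimes, if ADL reaches accuracy $\delta$ in polynomially many steps, then lazy DRW reaches accuracy $2\delta$ on the same instance in at most a constant multiple of that number.

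The proofs are in Appendix~\ref{a:form}. Following the comparison method of \cite{DSC}, we route each accepted ADL move along a path. Straight segments would crowd together at their midpoints, so we bend them against the drift by the amount that cancels this effect. The resulting load decays exponentially in $h\Lambda$, and DRW with a smaller step can carry it.

\begin{remark}[Randomized step size]
The implementation in \cite{CP} draws $h\sim\mathrm{Unif}(0,h_{\max})$ at each iteration. Acceptance rates and Dirichlet forms are linear in the kernel, and $\lambda$ is nonincreasing. Hence, for $h_{\max}\le1$, the comparisons above also hold between the randomized chains with maximal steps $h_{\max}$ and $ch_{\max}$, with $\lambda(h_{\max})$ in place of $\lambda(h)$.
\end{remark}

\subsection{Arbitrary Step Sizes}
Call a vertex \emph{simple} if exactly $d$ of the $K$ inequalities are tight there. For generic $b$, every vertex is simple. One such vertex allows us to remove the restriction on $h$ when comparing spectral gaps.

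\begin{theorem}\label{t:gap}
Let $f=0$, suppose that $U$ has a simple vertex, and put $\gamma=\gap(P_{1/d}^\DRW)$. Then
\[
\sup_{h>0}\ \gap(P_h^\ADL)\ \lesssim\ \gamma\log(2/\gamma)+e^{-cd^{1/6}} .
\]
\end{theorem}

The proof, in Appendix~\ref{a:gap}, combines the path argument with the bound $\gap(P_h^\ADL)\le e^{-hd/2}$, which comes from a calculation at the vertex.

\section{Applications}
\subsection{Product Polyhedra}
On products, the gain can be computed exactly. Write $\bar S=\E_\rho S$ and $\bar F=\E_\rho F$, and let $\Phi$ be the standard normal distribution function.

\begin{theorem}\label{t:prod}
Fix $U$, $\varepsilon$, a linear $f$ and $\ell>0$. Run both chains on $U^n$ with target $\rho^{\otimes n}$ and step $h=\ell/n$. As $n\to\infty$,
\[
A^\ADL\to2\Phi\Big(-\sqrt{3\bar F\ell}\Big),\qquad A^\DRW\to2\Phi\Big(-\sqrt{3\bar F\,\Theta\,\ell}\Big),\qquad\text{where}\quad \Theta=\frac13+\frac{\bar S}{\bar F}\in\Big[\frac43,\frac73\Big].
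\]
For $U=[-1,1]$ and $f=0$, we have $\Theta=5/3$.
\end{theorem}

The proof is in Appendix~\ref{a:prod}. At any common limiting acceptance rate, the step of ADL is exactly $\Theta$ times that of DRW. For both chains, the product of $\ell$ and the limiting acceptance rate is largest at the random-walk value $0.234$ of \cite{RGG}. The bound $4/3$ is approached by $U=[0,1]$ and $f(x)=\beta x$ as $\beta\to\infty$, since $S,F\to1$ at the endpoint.

\subsection{Strongly Convex Objectives}
Concavity cannot be dropped from Theorem~\ref{t:acc}. Take $U=[-1,1]^d$, $\varepsilon=0$, $f(x)=\beta|x|^2/2$ and $h=2/(\beta\sqrt d)$. Rescale space by $\sqrt\beta$ and let $\beta\to\infty$. Since $C(0)=I/2$, the rates $A^\ADL(h)$ and $A^\DRW(ch)$ converge to those of MALA and random-walk Metropolis for $\mathcal N(0,I_d)$, with steps $d^{-1/2}$ and $cd^{-1/2}$. These tend to $1$ and $0$, respectively, as $d\to\infty$ \cite{RGG,RR}. The comparison in \cite{CP} uses a concentrated Gaussian, so its outcome is consistent with our results.

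\section{Conclusion}
For linear objectives and small steps, the barrier geometry accounts for the Dirichlet form of the adjusted Dikin--Langevin sampler on every polytope, up to a universal factor and a stretched-exponential error. The obstruction is the skewness that a Gaussian step creates in the logarithms of the slacks, of which the drift cancels only a part.

Three questions remain. Our warm-start comparison does not cover $h>1$, and it is uninformative for $h$ of constant order when $K\gtrsim d^2$ or $\varepsilon>0$. We do not know whether a different drift could do better. We also do not know whether $7/3$ is the best constant in Theorem~\ref{t:prod}.

\appendix
\section{Preliminary Estimates}\label{a:pre}
\textbf{Gaussian inequalities.} Let $\xi$ be a standard Gaussian vector. Besides the Poincar\'e inequality $\Var Z(\xi)\le\E|\nabla Z(\xi)|^2$, we use three standard facts.
\begin{itemize}
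\item[(G1)] For Lipschitz $Z=Z(\xi)$, we have $\E e^{t(Z-\E Z)}\le\E e^{\pi^2t^2|\nabla Z|^2/8}$. In particular, $\E e^{c(Z-\E Z)^2}\le2$ if $Z$ is $1$-Lipschitz \cite{Pisier}.
\item[(G2)] If $Y$ is a polynomial in $\xi$ of degree at most four, then $\|Y\|_{L^p}\le p^2\|Y\|_{L^2}$ for $p\ge2$ \cite{Janson}.
\item[(G3)] A centered Gaussian vector $r$ satisfies $\mathbb P(|r_i|\le t_i\ \forall i)\ge\prod_i\mathbb P(|r_i|\le t_i)$ \cite{Sidak}. Integrating over the $t_i$ gives $\E\prod_ik(r_i)\ge\prod_i\E k(r_i)$ for every even $k\ge0$ that is nonincreasing on $[0,\infty)$.
\end{itemize}

\textbf{Local geometry.} At $x\in U^\circ$, write $\|z\|_x^2=z^\top Hz$ and $\|p\|_*^2=p^\top Cp$, and put
\[
u_i=C^{1/2}a_i/s_i,\qquad r_i=r_i(x,z)=a_i\cdot z/s_i(x).
\]
We omit the base point when it is clear. Note that $G_{ij}=u_i\cdot u_j$ and $1-r_i=s_i(x+z)/s_i(x)$. Since $\sum_iu_iu_i^\top\preceq I$, we have $\sum_jG_{ij}^2\le\sigma_i$. Hence, for $e\in\R^K$,
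\begin{equation}\label{e:frame}
|r|\le\|z\|,\qquad \Big|\sum_ie_iu_i\Big|\le|e|,\qquad \Big\|\sum_ie_iu_iu_i^\top\Big\|_\HS^2=\sum_{i,j}G_{ij}^2e_ie_j\le\sum_i\sigma_ie_i^2 .
\end{equation}
Let $V=\frac12\log\det H$ be the volumetric barrier \cite{Vaidya}, and let $W_\pm=2V\pm f$. Differentiation gives $C^{1/2}(\partial_zH)C^{1/2}=2\sum_ir_iu_iu_i^\top$ and
\begin{equation}\label{e:V}
\nabla V\cdot z=\sum_i\sigma_ir_i,\qquad z^\top\nabla^2Vz=3\sum_i\sigma_ir_i^2-2\Big\|\sum_ir_iu_iu_i^\top\Big\|_\HS^2,\qquad m=-C\nabla W_+ .
\end{equation}
By \eqref{e:frame},
\[
\|\nabla V\|_*^2\le S,\qquad \|m\|^2\le8\Lambda,\qquad \sum_i\sigma_ir_i^2\le z^\top\nabla^2Vz\le3\sum_i\sigma_ir_i^2\le3\|z\|^2 .
\]
Averaging over $z\sim\mathcal N(0,C)$ shows that
\[
\Delta:=\tr(C\nabla^2V)=3S-2F\in[S,3S],\qquad\text{so}\qquad 0\le F\le S.
\]
For linear $f$, the generator $\cL=\tr(C\nabla^2)+m\cdot\nabla$ of the Dikin--Langevin diffusion satisfies
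\begin{equation}\label{e:gen}
\cL W_+=2\Delta-\|m\|^2,\qquad \cL W_-=6S-4F-4\|\nabla V\|_*^2+\|\nabla f\|_*^2\ \ge\ S+\Lambda-4F .
\end{equation}

\begin{lemma}\label{l:stab}
Let $f$ be linear and $\max_i|r_i(x,w-x)|\le\zeta\le\frac12$. In passing from $x$ to $w$, the quantities $s_i,\sigma_i,S,\Lambda,\Delta$ and the quadratic forms $H,C,\nabla^2V$ change by factors $1+O(\zeta)$. The quantities $F$ and $\|m\|^2$ change by $O(\zeta\Lambda)$.
\end{lemma}
\begin{proof}
For $s_i,H,C,\sigma_i,S,\Lambda$ this follows from the definitions. Each coefficient in $\nabla V=\sum_i\sigma_ia_i/s_i$ changes by a factor $1+O(\zeta)$. By \eqref{e:frame}, $\nabla V$ changes by $O(\zeta\sqrt S)$ in dual norm, which handles $\|m\|^2$.

The Hilbert--Schmidt norm in \eqref{e:V} is that of $C^{1/2}\big(\sum_i(a_i\cdot z)a_ia_i^\top/s_i^3\big)C^{1/2}$. Changing $C$ multiplies it by $1+O(\zeta)$. Changing the slacks alters it by $O(\zeta)(\sum_i\sigma_ir_i^2)^{1/2}$, by \eqref{e:frame}. This handles $\nabla^2V$, and therefore $\Delta$ and $F=(3S-\Delta)/2$.
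\end{proof}

\section{Proof of Theorem~\ref{t:acc}}\label{a:acc}
\textbf{Part 1}: We construct a truncated skewness. There is a fixed smooth, compactly supported $\psi:\R\to\R$ with the following properties. The map $t\mapsto\psi(1-e^{-t})$ is odd, $\psi(r)=r^3+\frac32r^4+O(|r|^5)$, and for $\xi\sim\mathcal N(0,1)$, $\mu\in\R$ and $0\le v\le2$,
\begin{align}
\E\psi(\mu+\sqrt v\,\xi)&=3v\mu+\tfrac92v^2+O(|\mu|^3+v^3),\label{e:psi1}\\
\E\psi(\mu+\sqrt v\,\xi)&\ge3v\mu+\tfrac92v^2-\tfrac1{12}(\mu^2+v^2).\label{e:psi2}
\end{align}
To see this, set $\psi_0(1-e^{-t})=t^3\chi(t)$, and $\psi_0=0$ on $[1,\infty)$. Here $0\le\chi\le1$ is a smooth even cutoff that equals one near zero, with support so small that $|\psi_0(r)|\le r^2/24$. We have $\psi_0''(\mu)=6\mu+O(\mu^2)$ and $\psi_0^{(4)}(\mu)=36+O(|\mu|)$. Taylor's formula with a sixth-order remainder gives
\[
\E\psi_0(\mu+\sqrt v\,\xi)=\psi_0(\mu)+3v\mu+\tfrac92v^2+O\big(v(\mu^2+v^2)\big).
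\]
Thus $\psi_0$ satisfies \eqref{e:psi2} for $v\le v_0$, where $v_0>0$ is a constant. Being bounded, it also satisfies \eqref{e:psi2} for $|\mu|\ge\mu_0$, where $\mu_0$ is a large constant.

Let $\psi$ be $\psi_0$ plus a large multiple of a nonnegative smooth bump supported in $(1,2)$. The Gaussian mean of the bump has a positive minimum on $\{v_0\le v\le2,\ |\mu|\le\mu_0\}$, so \eqref{e:psi2} now holds everywhere. Oddness involves only $r<1$ and is unaffected. The same Taylor expansion, applied to $\psi$, gives \eqref{e:psi1}.

\textbf{Part 2}: We prove a concentration bound. Fix a base point, $|\theta|\le1$, and $p$ with $\|p\|_*\le6\sqrt\Lambda$. Let
\[
z=\theta hm+\sqrt{2h}\,C^{1/2}\xi,\qquad Z=\frac1h\sum_i\psi(r_i)+p\cdot z .
\]
Then $r_i$ has mean $\mu_i=\theta h\,a_i\cdot m/s_i$ and variance $v_i=2h\sigma_i\le 2$, and $\sum_i(\mu_i^2+v_i^2)\le12h^2\Lambda$.

Put $N=(h^{-1}\sum_i\psi'(r_i)^2)^{1/2}$. By \eqref{e:frame}, $|\nabla_\xi Z|^2\lesssim N^2+h\Lambda$, and $N$ is an $O(1)$-Lipschitz function of $\xi$. Since $\psi'(r)^2\lesssim\min\{r^4,1\}$,
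\[
\E N^2\lesssim h^{-1}\sum_i(\mu_i^2+v_i^2)\lesssim h\Lambda .
\]
Using $N^2\le2(\E N)^2+2(N-\E N)^2$ and both statements in (G1), we obtain universal constants $B,t_0>0$ such that
\begin{equation}\label{e:mgf}
\E e^{t(Z-\E Z)}\le2e^{Bt^2h\Lambda},\qquad |t|\le t_0 .
\end{equation}

\textbf{Part 3}: We bound the acceptance rate of ADL. The function
\[
\Gamma(x,y)=\frac1h\sum_i\psi\Big(1-\frac{s_i(y)}{s_i(x)}\Big)-3\big(f(y)-f(x)\big)
\]
is antisymmetric on $U^\circ\times U^\circ$. Take $\theta=1$ and $p=-3\nabla f(x)$ in Part 2. By concavity, $\Gamma(x,x+z)\ge Z$ whenever $x+z\in U^\circ$. By \eqref{e:psi2} and \eqref{e:V},
\[
\frac{\E Z}{h}\ \ge\ 18S+(6\nabla V-3\nabla f)\cdot m-\Lambda\ =\ 18S-12\|\nabla V\|_*^2+3\|\nabla f\|_*^2-\Lambda\ \ge\ 2\Lambda .
\]
Chernoff's bound and \eqref{e:mgf} give $\mathbb P(Z\le0)\le2e^{-c_1h\Lambda(x)}$. Since $\nu$ is symmetric and $\nu(x,y)\le\rho(x)q(x,y)$, every measurable $D\subset U^\circ$ satisfies
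\begin{equation}\label{e:DD}
\nu(D\times D)\le2\nu\big((D\times D)\cap\{\Gamma\le0\}\big)\le4\int_De^{-c_1h\Lambda}\rho .
\end{equation}
The choice $D=U^\circ$ proves the first assertion.

\textbf{Part 4}: We bound the acceptance probability of DRW, expanding its Metropolis ratio $R$ into cubic and quartic terms as in \cite{SV}. Suppose that $y=x+z$ and $\max_i|r_i|\le\frac12$. Since $V-f$ is convex, and $(1-r)^{-2}\le1+2r+8r^2$ for $|r|\le\frac12$,
\begin{align*}
\log R&=(V-f)(y)-(V-f)(x)-\frac1{4h}\sum_ir_i^2\big((1-r_i)^{-2}-1\big)\\
&\ge\Big[\nabla(V-f)\cdot z-\frac1{2h}\sum_ir_i^3\Big]-\frac2h\sum_ir_i^4 .
\end{align*}
The bracket is odd in $z$, so it is nonnegative at one of $\pm z$. Put $k(r)=e^{-2r^4/h}\mathbf 1_{\{|r|\le1/2\}}$, and set $R=0$ for infeasible proposals. Every event $E$ that is invariant under $z\mapsto-z$ then satisfies
\begin{equation}\label{e:half}
\E\big[\min\{1,R\}\mathbf 1_E\big]\ge\tfrac12\,\E\Big[\mathbf 1_E\prod_ik(r_i)\Big].
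\end{equation}
We have $1-\E k(r_i)\le(2/h+16)\E r_i^4\le216h\sigma_i^2$. We also have $\E k(r_i)\ge e^{-1/8}\,\mathbb P(|r_i|\le\sqrt h/2)\ge c$. Together these give $\E k(r_i)\ge e^{-c_2h\sigma_i^2}$, so $\E\prod_ik(r_i)\ge e^{-c_2hS}$ by (G3). This proves the second assertion. The last follows with $c=\min\{1,c_1/c_2\}$. \qed

\section{Proofs of Theorem~\ref{t:form} and Corollary~\ref{c:mix}}\label{a:form}
In this appendix $f$ is linear and $\nu$ refers to ADL. In Parts 1--4, $\lambda$ is any number exceeding a sufficiently large universal constant, and
\[
h\le\lambda^{-5},\qquad \Omega=\{x\in U^\circ:\ h\Lambda(x)<4\lambda\}.
\]

\textbf{Part 1}: We first study two changes of variables. Let $X=C\nabla W_\pm$ and $\Psi(x)=x+tX(x)$, where $0\le t\le h\lambda$. The derivative of $H$ is a symmetric three-tensor, so
\[
C^{-1/2}(DX)C^{1/2}=2C^{1/2}(\nabla^2V)C^{1/2}-2\sum_ir_i(x,X)\,u_iu_i^\top .
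\]
This matrix has trace $2\Delta-2\nabla V\cdot X$. Its Hilbert--Schmidt norm is $O(\sqrt\Lambda)$, because $\|C^{1/2}(\nabla^2V)C^{1/2}\|_\HS^2\le3\Delta$ and $\|X\|^2\le8\Lambda$. On $\Omega$ we have $t\sqrt\Lambda\le2/\lambda$. Thus $\Psi$ moves points of $\Omega$ by $O(1/\lambda)$ in the local norm, and in particular maps $\Omega$ into $U^\circ$. Expanding the determinant gives
\begin{equation}\label{e:jac}
\rho(\Psi(x))\det D\Psi(x)=\rho(x)\exp\big(t\,\cL W_\pm(x)+O(1)\big),\qquad x\in\Omega .
\end{equation}
Moreover, $\Psi$ is injective on $\Omega$. Indeed, $\Psi(x)=\Psi(x')$ implies $\|x-x'\|_x=O(1/\lambda)$ by Lemma~\ref{l:stab}. On the segment joining these points, $tX$ is $O(1/\lambda)$-Lipschitz for $\|\cdot\|_x$, which forces $x=x'$.

Now define the exceptional set
\[
\Omega_0=\{x\in\Omega:\ h\Lambda\ge1,\ F\le\Lambda/8\}.
\]
Take $W_-$ and $t=h\lambda$. By \eqref{e:gen}, $t\,\cL W_-\ge\lambda/2$ on $\Omega_0$. Since $\rho(\Psi(\Omega_0))\le1$, \eqref{e:jac} gives
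\begin{equation}\label{e:exc}
\rho(\Omega_0)\lesssim e^{-\lambda/2}.
\end{equation}

\textbf{Part 2}: We identify the typical moves. Call an ordered pair $(x,x+z)$ \emph{regular} if $h\Lambda(x)\le\lambda$ and both
\[
Y_1=\frac1h\sum_ir_i^4-12hS,\qquad Y_2=z^\top\nabla^2Vz-2h\Delta,
\]
evaluated at $x$, lie in $[-1,1]$. Suppose that $h\Lambda(x)\le\lambda$ and that $z$ is the ADL increment, so that $|\mu|^2\lesssim h\lambda$. Direct calculation and the Gaussian Poincar\'e inequality give
\begin{align*}
0\le\E Y_1&=h^{-1}\textstyle\sum_i(6v_i\mu_i^2+\mu_i^4)\lesssim h\lambda^2,&\Var Y_1&\lesssim h^{-1}\textstyle\sum_i\E r_i^6\lesssim h\lambda+h^2\lambda^3,\\
0\le\E Y_2&=h^2m^\top\nabla^2Vm\lesssim h\lambda,&\Var Y_2&\lesssim h\,\E[z^\top\nabla^2Vz]\lesssim h\lambda .
\end{align*}
Both $L^2$ norms are therefore $O(\lambda^{-2})$. By (G2) with $p=c\lambda$ and Markov's inequality,
\begin{equation}\label{e:irr}
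\mathbb P\big((x,x+z)\text{ is not regular}\big)\le2e^{-c\lambda}\qquad\text{whenever }h\Lambda(x)\le\lambda .
\end{equation}
A regular pair has $\max_i|r_i|\le(13h\lambda)^{1/4}\le2/\lambda$. By Lemma~\ref{l:stab}, each of
\[
hS,\quad h\Delta,\quad hF,\quad h\Lambda,\quad h\|m\|^2,\quad z^\top\nabla^2Vz,\quad h^{-1}\textstyle\sum_ir_i(\cdot,z)^4
\]
is then $O(\lambda)$, and varies by $O(1)$ as the base point runs over the segment $[x,x+z]$.

\textbf{Part 3}: We bound $\nu$ in terms of an intermediate point. Let $(x,y)$ be regular, and let $z=y-x$. For $\tau\in[0,1]$ put
\[
w=x+\tau z,\qquad \kappa=\tau(1-\tau),\qquad \theta=1-2\tau,\qquad\text{so that }\theta^2=1-4\kappa .
\]
Unmarked quantities are now evaluated at $w$. Let $n_w$ be the density of $\mathcal N(\theta hm,2hC)$, and define
\[
g(t)=(V-f)(x+tz)-\frac{\|z\|_{x+tz}^2}{4h},\qquad \omega(t)=\nabla W_+(x+tz)\cdot z .
\]
The second derivative of $\|z\|_{x+tz}^2$ is $6\sum_ir_i(x+tz,z)^4$. Hence, by Part 2, uniformly on $[0,1]$,
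\[
g''=2h\Delta-18hS+O(1),\qquad \omega'=4h\Delta+O(1).
\]
Write $p_0=\rho(x)q(x,y)$ and $p_1=\rho(y)q(y,x)$. Up to one common additive constant,
\begin{align*}
\log p_0&=g(0)-\tfrac12\omega(0)-\tfrac h4\|m\|^2+O(1),\\
\log p_1&=g(1)+\tfrac12\omega(1)-\tfrac h4\|m\|^2+O(1),\\
\log\big(\rho(w)n_w(z)\big)&=g(\tau)-\tfrac\theta2\omega(\tau)-\tfrac{h}4\theta^2\|m\|^2 .
\end{align*}
We expand around $\tau$ and use $3\Delta-9S=-6F$. This gives
\begin{align}
\log\frac{p_0^{1-\tau}p_1^\tau}{\rho(w)n_w(z)}&=\kappa h\big(5\Delta-9S-\|m\|^2\big)+O(1)=\kappa h(\cL W_+-6F)+O(1),\label{e:mean}\\
\log\frac{p_1}{p_0}&=g'(\tau)+\omega(\tau)+\theta h(3\Delta-9S)+O(1)\notag\\
&=3\nabla V\cdot z-\frac1{2h}\sum_ir_i^3-6\theta hF+O(1).\label{e:ratio}
\end{align}
Let $Z=h^{-1}\sum_i\psi(r_i)-6\nabla V\cdot z$, and let $\widehat Z$ be $Z$ minus its mean under $n_w$. By \eqref{e:psi1}, that mean is $18hS+O(\sqrt h\,\lambda^{3/2}+h\lambda)=18hS+O(1)$. For our regular pair,
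\[
h^{-1}\sum_i\psi(r_i)=h^{-1}\sum_ir_i^3+18hS+O(1).
\]
Thus \eqref{e:ratio} reads $\log(p_1/p_0)=-\frac12\widehat Z-6\theta hF+O(1)$.

Let $0\le\eta\le\frac14$. Then $\tau+\eta\theta\in[0,1]$, so $\nu=\min\{p_0,p_1\}\le p_0^{1-\tau}p_1^\tau(p_1/p_0)^{\eta\theta}$. Also $\kappa+\eta\theta^2\ge\eta$. Together with \eqref{e:mean}, this yields
\[
\nu(x,y)\lesssim\rho(w)\,n_w(z)\exp\big(\kappa h\,\cL W_+-6\eta hF-\tfrac12\eta\theta\widehat Z\big).
\]
We use this bound in two cases:
\begin{itemize}
\item[(a)] $\eta=\min\{\frac14,t_0,\frac1{4B}\}$, and $\cR$ is the set of regular pairs with $x\notin\Omega_0$;
\item[(b)] $\eta=0$, and $\cR$ is the set of all regular pairs.
\end{itemize}
In case (a), $hF\ge h\Lambda/8-O(1)$ at $x$, and hence at $w$. In both cases, therefore,
\begin{equation}\label{e:flux}
\nu(x,y)\lesssim\rho(w)\,e^{\kappa h\cL W_+-3\eta h\Lambda/4}\;n_w(z)\,e^{-\eta\theta\widehat Z/2}\quad\text{on }\cR,\qquad \big\|e^{-\eta\theta\widehat Z/2}\big\|_{L^2(n_w)}\lesssim e^{\eta h\Lambda/4}.
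\end{equation}
The second inequality follows from \eqref{e:mgf}.

\textbf{Part 4}: We route the moves along curved paths. We claim that in both cases, for bounded $\varphi$ and any $\tilde\varphi\in C^1(\Omega)$,
\begin{equation}\label{e:path}
\iint_\cR(\varphi(x)-\varphi(y))^2\nu\ \lesssim\ \int_\Omega e^{-\eta h\Lambda/2}\big[(\varphi-\tilde\varphi)^2+h\|\nabla\tilde\varphi\|_*^2\big]\rho .
\end{equation}
Taking $\tau=0$ and $\tau=1$ in \eqref{e:flux} shows that both marginals of $\nu\mathbf 1_\cR$ are $O(e^{-\eta h\Lambda/2}\rho\mathbf 1_\Omega)$. It therefore suffices to prove \eqref{e:path} with $\tilde\varphi$ in place of $\varphi$.

Let $\Psi_\tau(w)=w-\kappa hm(w)$, which is the map of Part 1 for $W_+$ and $t=\kappa h$. The path $x_\tau=\Psi_\tau(x+\tau z)$ joins $x$ to $y$ inside $\Omega$. Since $d\kappa/d\tau=\theta$, its velocity is
\[
\dot x_\tau=D\Psi_\tau(w)\,(z-\theta hm)+\theta h\,(D\Psi_\tau(w)-I)\,m .
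\]
The last term has norm $O(h^2\Lambda)=O(\sqrt h)$. Thus, for fixed $w$ and $z\sim n_w$, the variable $\nabla\tilde\varphi(\Psi_\tau(w))\cdot\dot x_\tau$ is Gaussian, with $L^4$ norm $O(\sqrt h\,\|\nabla\tilde\varphi(\Psi_\tau(w))\|_*)$.

Fix $\tau$ and substitute $(x,y)\mapsto(w,z)$, which has unit Jacobian. By \eqref{e:flux} and the Cauchy--Schwarz inequality in $z$,
\[
\iint_\cR\big(\nabla\tilde\varphi(x_\tau)\cdot\dot x_\tau\big)^2\nu\ \lesssim\ h\int_{\{h\Lambda\le2\lambda\}}e^{-\eta h\Lambda(w)/2}\,\|\nabla\tilde\varphi(\Psi_\tau(w))\|_*^2\;e^{\kappa h\cL W_+(w)}\rho(w)\,dw .
\]
By \eqref{e:jac}, the product of the last two factors is comparable to $\rho(\Psi_\tau(w))\det D\Psi_\tau(w)$. The map $\Psi_\tau$ is injective and changes $h\Lambda$ by $O(1)$. Hence the right side is $O\big(h\int_\Omega e^{-\eta h\Lambda/2}\|\nabla\tilde\varphi\|_*^2\,\rho\big)$. Since
\[
(\tilde\varphi(x)-\tilde\varphi(y))^2\le\int_0^1\big(\nabla\tilde\varphi(x_\tau)\cdot\dot x_\tau\big)^2d\tau,
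\]
integration over $\tau$ proves \eqref{e:path}.

\textbf{Part 5}: We construct $\tilde\varphi$ by local averaging with DRW. Let $h'$ be smaller than a universal constant. We claim that for bounded $\varphi$ there is a smooth $\tilde\varphi$ on $\{\Lambda<4(h')^{-6/5}\}$ such that, at every point $x$ of this set,
\begin{equation}\label{e:smooth}
(\varphi-\tilde\varphi)^2+h'\|\nabla\tilde\varphi\|_*^2\ \lesssim\ e^{c_3h'\Lambda}\int(\varphi(y)-\varphi(x))^2\,P_{h'}^\DRW(x,dy).
\end{equation}
Let $q$ and $R$ be the proposal density and Metropolis ratio of DRW with step $h'$, and let $z=y-x$. Choose a smooth $0\le\chi\le1$ that equals one on $[0,\frac1{32}]$ and zero on $[\frac1{16},\infty)$. Using Barker's acceptance function $R/(1+R)$, put
\[
j(x,y)=q(x,y)\,\frac R{1+R}\;\chi\Big(\sum_ir_i^4\Big)^2,\qquad j_0(x)=\int j\,dy,\qquad \tilde\varphi(x)=\frac1{j_0(x)}\int j(x,y)\varphi(y)\,dy .
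\]
The kernel $j$ is smooth, is supported where $\max_i|r_i|\le\frac12$, and is at most $q\min\{1,R\}$. Since $R/(1+R)\ge\frac12\min\{1,R\}$, inequality \eqref{e:half} with $E=\{\sum_ir_i^4\le\frac1{32}\}$ gives
\[
j_0\ge\tfrac14\big(e^{-c_2h'S}-e^{-1/(16h')}\big)\ge\tfrac18e^{-c_2h'S}.
\]

Let $\partial_e$ denote differentiation in $x$ along a vector $e$ with $\|e\|_x=1$, keeping $y$ fixed. The logarithmic derivative of $qR/(1+R)$ is a convex combination of those of $q$ and $qR$. The formula for the Fisher information of a Gaussian, together with \eqref{e:frame}, gives
\[
\int(\partial_e\log q)^2q\,dy=\frac1{2h'}+\frac12\big\|C^{1/2}(\partial_eH)C^{1/2}\big\|_\HS^2\le\frac1{2h'}+2 .
\]
Next, $qR=\rho(y)q(y,x)/\rho(x)$. On the support of $j$, therefore,
\[
\partial_e\log(qR)=\nabla f\cdot e+\frac{e^\top H(y)z}{2h'}=\nabla f\cdot e+\frac{e^\top H(x)z+O\big((\sum_ir_i^4)^{1/2}\big)}{2h'} .
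\]
The integral of its square against $q$ over that support is $O(\Lambda+1/h')$, because $\E\sum_ir_i^4=12(h')^2S$. Finally, $\partial_er_i=-(1-r_i)\,r_i(x,e)$, so the derivative of $\chi(\sum_ir_i^4)$ is $O(1)$. Altogether,
\[
\int\frac{(\partial_ej)^2}{j}\,dy\lesssim\frac{1+h'\Lambda}{h'} .
\]

Let $I(x)=\int j\,(\varphi(y)-\varphi(x))^2dy$. Jensen's inequality gives $(\varphi-\tilde\varphi)^2\le I/j_0$. We also have
\[
\partial_e\tilde\varphi=j_0^{-1}\int\partial_ej\,(\varphi(y)-\tilde\varphi(x))\,dy,\qquad \int j\,(\varphi(y)-\tilde\varphi(x))^2dy\le I .
\]
By Cauchy--Schwarz, $h'(\partial_e\tilde\varphi)^2\lesssim(1+h'\Lambda)I/j_0^2$. This proves \eqref{e:smooth}.

\textbf{Part 6}: We now prove Theorem~\ref{t:form}. Put $\lambda=h^{-1/5}$. We first prove \eqref{e:main} with error factor $e^{-c\lambda}$. Since $\cE_h^\ADL(\varphi)\le2\|\varphi\|_\infty^2$, we may assume that $\lambda$ is large. Use case (a), and take $h'=h\min\{1,\eta/(2c_3)\}$. The domain in Part 5 contains $\Omega$. Combining \eqref{e:path} and \eqref{e:smooth} gives
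\[
\iint_\cR(\varphi(x)-\varphi(y))^2\nu\lesssim\cE_{h'}^\DRW(\varphi).
\]
By symmetry, the same bound holds for the reversals of the pairs in $\cR$.

Consider a pair with neither orientation in $\cR$. Either both endpoints have $h\Lambda>\lambda$, or one endpoint lies in $\Omega_0$, or the move from an endpoint with $h\Lambda\le\lambda$ is not regular. By \eqref{e:DD}, \eqref{e:exc} and \eqref{e:irr}, such pairs have $\nu$-measure $O(e^{-c\lambda})$. They therefore contribute $O(e^{-c\lambda}\|\varphi\|_\infty^2)$, as required.

If $\varepsilon=0$, Theorem~\ref{t:acc} also gives $\cE_h^\ADL(\varphi)\le8e^{-c_1hd^2/K}\|\varphi\|_\infty^2$. Since $\max\{h^{-1/5},hd^2/K\}\ge(d^2/K)^{1/6}$, the better of the two bounds is \eqref{e:main}. \qed

\begin{proof}[Proof of Corollary~\ref{c:mix}]
The argument is a comparison of weak Poincar\'e inequalities, in the spirit of \cite{ALPW}. Let $L\ge1$ be the implicit constant in \eqref{e:main}, let $P=P_h^\ADL$, and let $n=t(P;M,\delta)\ge1$. We may assume that $n\le\delta e^{c\lambda(h)}/(4LM^2)$.

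For a law $\pi\le M\rho$, put $\varphi=d\pi/d\rho-1$. Then $\|\varphi\|_\infty\le M$, $\|\varphi\|_2^2\le M$ and $\|P^n\varphi\|_2^2\le\delta$. Since $1-s^{2n}\le2n(1-s)$ on $[-1,1]$, the spectral theorem and \eqref{e:main} give
\[
\|\varphi\|_2^2\le\delta+2n\,\cE_h^\ADL(\varphi)\le\tfrac32\delta+2nL\,\cE_{ch}^\DRW(\varphi).
\]
One lazy DRW step preserves the condition $\pi\le M\rho$, and lowers $\|\varphi\|_2^2$ by at least $\frac12\cE_{ch}^\DRW(\varphi)$. It therefore multiplies the positive part of $\|\varphi\|_2^2-\frac32\delta$ by at most $1-1/(4nL)$. After $\lceil4nL\log(2M/\delta)\rceil$ steps, the $\chi^2$ divergence is at most $2\delta$.
\end{proof}

\section{Proof of Theorem~\ref{t:gap}}\label{a:gap}
\textbf{Part 1}: We show that $\gap(P_h^\ADL)\le e^{-hd/2}$ for every $h>0$. The acceptance probability from $x$ is continuous in $x$. Testing with indicators of small balls shows that the gap is at most this probability, for each $x\in U^\circ$.

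Use the $d$ slacks that vanish at the simple vertex as coordinates. Start at $(t,\dots,t)$, rescale by $1/t$, and let $t\to0$. The rescaled $H$ converges to $\operatorname{diag}(x_i^{-2})$, locally uniformly together with its derivatives. In the limit, each coordinate is multiplied by an independent variable with the density $p$ of $\mathcal N(1+2h,2h)$. By dominated convergence, the acceptance probability tends to
\[
\int_{(0,\infty)^d}\min\Big\{\prod_ip(y_i),\ \prod_i\frac{p(1/y_i)}{y_i}\Big\}\,dy\ \le\ \Big(\int_0^\infty\sqrt{p(y)p(1/y)/y}\;dy\Big)^d .
\]
Average the last integral with its image under $y\mapsto1/y$, and substitute $w=y^{1/2}-y^{-1/2}$. It becomes
\[
\int_\R\frac{e^{-w^2/(4h)}}{\sqrt{4\pi h}}\,\exp\Big(-\frac{(w^2-2h)^2}{8h}-\frac h2\Big)\,dw\ \le\ e^{-h/2}.
\]

\textbf{Part 2}: We may assume that $d$ is large. By Part 1, we may also assume that $h\le d^{-5/6}$ and $hd\le2\log(2/\gamma)$. Take $\lambda=d^{1/6}$ in Appendix~\ref{a:form}. Since $\Lambda=S\le d$, we have $h\Lambda\le\lambda$ everywhere. Apply \eqref{e:path} in case (b), and \eqref{e:smooth} with $h'=1/d$. The pairs that are regular in some orientation contribute $O\big((1+hd)\cE_{1/d}^\DRW(\varphi)\big)$ to $\cE_h^\ADL(\varphi)$.

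The other pairs form a symmetric set. By \eqref{e:irr}, both marginals of $\nu$ restricted to this set are at most $2e^{-c\lambda}\rho$. Thus, for bounded $\varphi$ with mean zero,
\[
\cE_h^\ADL(\varphi)\lesssim\log(2/\gamma)\,\cE_{1/d}^\DRW(\varphi)+e^{-cd^{1/6}}\Var_\rho\varphi .
\]
Bounded functions are dense in $L^2(\rho)$, so taking the infimum of the Rayleigh quotients finishes the proof. \qed

\section{Proof of Theorem~\ref{t:prod}}\label{a:prod}
In this appendix, implicit constants may depend on $U$, $f$, $\varepsilon$ and $\ell$. The matrix $C$, and hence $\Lambda$, is bounded on $U^\circ$.

\textbf{Part 1}: We integrate \eqref{e:gen} by parts. (For $f=0$ this amounts to integrating $\sum_{i,j}\partial_i\partial_jC_{ij}$, the expression in Abreu's scalar curvature formula \cite{Abreu}.) The field $\rho\,C\nabla W_\pm$ has the bounded divergence $\rho\,\cL W_\pm$, and $|a_i^\top C\nabla W_\pm|\le s_i\sqrt{8\Lambda}$. Apply the divergence theorem on $\{x:\min_is_i(x)\ge t\}$ and let $t\to0$. This gives $\E_\rho\cL W_\pm=0$, that is,
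\begin{equation}\label{e:ibp}
\E_\rho\|m\|^2=6\bar S-4\bar F,\qquad 6\bar S+\E_\rho\|\nabla f\|_*^2=4\bar F+4\,\E_\rho\|\nabla V\|_*^2 .
\end{equation}
Since $\|\nabla V\|_*^2\le S$, the second identity implies $\bar S\le2\bar F$. Together with $F\le S$, this gives $\Theta\in[\frac43,\frac73]$. In dimension one, $F=(\sum_iu_i^3)^2=\|\nabla V\|_*^2$. If also $f=0$, then $6\bar S=8\bar F$ and $\Theta=\frac53$.

\textbf{Part 2}: In stationarity, the log Metropolis ratio is a sum of $n$ independent, identically distributed terms. With probability tending to one, all $n$ increments satisfy $\|z\|_x\le\frac12$. In coordinates in which $H(x)=I$,
\[
H(x+z)=I+\sum_iu_iu_i^\top\big((1-u_i\cdot z)^{-2}-1\big),\qquad |u_i|\le1,
\]
so Taylor remainders on this ball are uniform in $x$. Up to $O(\|z\|^3+\|z\|^5/h+h\|z\|)$, one term of the sum equals
\begin{align*}
\text{DRW:}\quad&Y-\nabla W_+\cdot z+\tfrac12z^\top\nabla^2Vz-\tfrac3{4h}\textstyle\sum_ir_i^4,\\
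\text{ADL:}\quad&Y+\tfrac32z^\top\nabla^2Vz-\tfrac3{4h}\textstyle\sum_ir_i^4,
\end{align*}
where $Y=-\frac1{2h}\sum_i(r_i^3-6h\sigma_ir_i)$. The remainders sum to $O(nh^{3/2})\to0$ in $L^1$.

For $z\sim\mathcal N(0,2hC)$, the variable $Y$ is a sum of third Hermite polynomials. It is orthogonal to linear functions and has variance $(2h)^{-2}\cdot6\sum_{i,j}(2hG_{ij})^3=12hF$. Shifting $z$ by $hm$ changes $Y$ by $O(h)$ in $L^2$, and changes its mean by $O(h^2)$. Given $x$, and up to $O(h^{3/2})$, the two expressions therefore have the following moments:
\[
\begin{array}{lll}
\text{DRW:}&\text{mean }\ h\Delta-9hS=-2h(3S+F),\quad&\text{variance }\ 12hF+2h\|m\|^2,\\[2pt]
\text{ADL:}&\text{mean }\ 3h\Delta-9hS=-6hF,&\text{variance }\ 12hF.
\end{array}
\]
Their third absolute moments are $O(h^{3/2})$. By Lyapunov's central limit theorem and \eqref{e:ibp}, the log ratio converges in law to $\mathcal N(-s^2/2,s^2)$. Here $s^2=4\ell(3\bar S+\bar F)=12\ell\bar F\Theta$ for DRW, and $s^2=12\ell\bar F$ for ADL. The mean of $t\mapsto\min\{1,e^t\}$ under this law is $2\Phi(-s/2)$, which gives both limits. \qed

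\end{document}
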